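\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rem}{\begin{remark}\rm}{\end{remark}}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\Ex}{{\mathbf E}}
\newcommand{\Pb}{{\mathbf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\tilde X}
\newcommand{\tu}{\tilde u}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Real Output Feedback in the Critical Dimension]
{Real Output Feedback for\\ Large Gaussian Systems\\ in the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider real linear systems with $m$ inputs, $p$ outputs and $n=mp$
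states, $2\le p\le m$, given by a left matrix fraction of degree $m$ with
independent standard Gaussian coefficients. We show that for large $n$, with
probability at least $1-\exp(-n^c)$, every real monic polynomial of degree $n$
is assigned by at least $\exp(n^c)$ real static output feedback laws. Here
$c>0$ is an absolute constant, and no parity condition on $m$ and $p$ is
needed.
\end{abstract}

\maketitle

\section{Preliminaries}

A real linear system with $n$ states, $m$ inputs and $p$ outputs is a triple
$(A,B,C)\in\R^{n\times n}\times\R^{n\times m}\times\R^{p\times n}$. Its pole
placement map
$$
\chi_{(A,B,C)}:\ K\longmapsto \det(sI-A-BKC)
$$
takes a real $m\times p$ feedback law to a real monic polynomial of degree $n$.
The system is {\em arbitrarily pole assignable} when this map is onto, which
requires $mp\ge n$. Two classical theorems show that this count is nearly the
whole answer.

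\begin{thm}[Brockett and Byrnes~\cite{br81}]
For a generic system with $mp\ge n$, every monic polynomial of degree $n$ is
assigned by a complex feedback law. When $mp=n$, the number of such laws, with
multiplicity, is the degree $d(m,p)$ of the Grassmannian of $m$-planes in
$\C^{m+p}$.
\end{thm}

\begin{thm}[Wang~\cite{wa92}]
A generic real system with $mp>n$ is arbitrarily pole assignable.
\end{thm}

This leaves real feedback in the critical dimension $n=mp$. If $d(m,p)$ is odd,
one of the complex laws must be real. By Berstein~\cite{be76} this covers only
$\min(m,p)=1$, and $\min(m,p)=2$ with $\max(m,p)+1$ a power of two. In other
cases generic assignability can fail. Open sets of systems which are not
arbitrarily pole assignable were found by Willems and Hesselink~\cite{wi78} for
$(m,p)=(2,2)$ and by Rosenthal and Sottile~\cite{rs98} for $(4,2)$. The second
example refuted a conjecture of S.-W. Kim that $(2,2)$ is the only exception,
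and led its authors to conjecture failure whenever $d(m,p)$ is even.

\begin{thm}[Eremenko and Gabrielov~\cite{eg02a,eg02b}]\label{EG}
Let $n=mp$. If $m$ and $p$ are even, there is a nonempty open set of real
systems which are not arbitrarily pole assignable. If $m+p$ is odd, there is a
nonempty open set of real systems which are.
\end{thm}

Even stabilizability can fail on an open set; see Hao~\cite{ha26} and the work
of Ferudun cited there. In the other direction, Mukhin, Tarasov and
Varchenko~\cite{mtv09} proved that the system of Shapiro and Shapiro has only
real feedback laws when the prescribed poles are real.

These results concern special systems and their neighborhoods. They do not say
what happens to a typical system. Rosenthal and Sottile tested 1750 random
instances with $(m,p)=(4,2)$, found a real feedback law every time, and
concluded that examples like theirs appear to be rare. Rigorous results of this
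kind are known for other equations. B\"urgisser and Lerario~\cite{bl20} study
the expected number of real solutions of a Schubert problem with independent
random conditions, and Subag~\cite{su23} proves concentration of the number of
real zeros of large systems of independent isotropic Gaussian polynomials. The
pole placement equations are not independent, and arbitrary assignability asks
for a real solution for all right hand sides at once.

In the next section we prove that a large Gaussian system with $n=mp$ is
arbitrarily pole assignable with probability tending to one. For these systems
the extra degree of freedom in Wang's theorem is therefore not needed.

\section{Main Results}

As in the experiment of~\cite{rs98}, we draw a system by drawing a matrix
fraction. Let $2\le p\le m$ and $n=mp$. Let $D(s)$ and $N(s)$ be $p\times p$ and
$p\times m$ matrices of polynomials of degree at most $m$, all of whose
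coefficients are independent real standard Gaussians. Almost surely
$$
D^{-1}(s)N(s)=J+C(sI-A)^{-1}B
$$
with $J$ constant and $(A,B,C)$ minimal of order $n$. We call $(A,B,C)$ a {\em
Gaussian system}. A generic system with $n=mp$ has all observability indices
equal to $m$, and so has such a factorization.

\begin{thm}\label{main}
There are absolute constants $c>0$ and $n_0$ with the following property. Let
$2\le p\le m$ and $n=mp\ge n_0$. With probability at least $1-\exp(-n^c)$, a
Gaussian system is arbitrarily pole assignable over $\R$, and every real monic
polynomial of degree $n$ has at least $\exp(n^c)$ real preimages under
$\chi_{(A,B,C)}$.
\end{thm}

Transposition gives the same result for $2\le m\le p$ and a Gaussian right
fraction of degree $p$. By Theorem~\ref{EG}, the probability of failure is
positive when $m$ and $p$ are even.

We first restate the problem. If $\phi$ is monic of degree $n$ and
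\begin{equation}\label{eq}
\det(D+NK)=t\phi
\end{equation}
with $t\neq0$, then $I+JK$ is invertible and $\chi(-K(I+JK)^{-1})=\phi$.
Distinct $K$ give distinct laws. Almost surely $t\ne0$ is automatic, since the
system is nondegenerate~\cite{br81}. (The matrices $[D\ N]$ whose determinant
vanishes identically on some $p$-plane of $\C^{m+p}$ form an algebraic set. It
omits the matrix of $(p-1)$st partial derivatives of the binary monomials of
degree $m+p-1$, whose determinants are nonzero multiples of Wronskians.) So we
must find real solutions $(K,t)$ of \eqref{eq}. From now on the letters $A,B,C$
are free for other uses.

Wang's theorem can be proved by linearizing at a {\em dependent} compensator,
one with $\det(D+NK)\equiv0$; see~\cite{rsw95,wa96}. For $n=mp$ these exist only
on a wall in the space of systems, {\em cf.}~\cite{ot12}. We show by a second
moment argument that a Gaussian system has many {\em almost} dependent
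compensators. Near each of them one can solve \eqref{eq} for all $\phi$ outside
a thin neighborhood of one hyperplane. To control that hyperplane we impose a
further drop of rank at a chosen point $\lambda\in\C$. The hyperplane is then
approximately a condition on $\arg\phi(\lambda)$ alone, and a union bound over
$\lambda$ and this argument reaches every $\phi$.

\subsection*{Notation}
Let $\cP_d$ be the space of real polynomials of degree at most $d$, and let
$H=\cP_m^p$, regarded as a space of columns. Thus $D\in H^p$ and $N\in H^m$. We
write $|\cdot|$ for the Euclidean norm of the coefficients, and $P_V$ for
orthogonal projection onto $V$, applied to a matrix column by column. Singular
values are $\sigma_1\ge\sigma_2\ge\cdots$. For $\psi$ of nominal degree $d$ put
$\psi[s]=\psi(s)$ if $|s|\le1$, and $\psi[s]=s^{-d}\psi(s)$ if
$1<|s|\le\infty$. We regard the sphere as two unit discs, with coordinates $s$
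and $1/s$.

Put $\tau=m^{c_0}$. We distinguish two cases, and define numbers $j,\Lambda$ and
a row $u^0$ of $p$ polynomials as follows.
$$
\begin{array}{lllll}
\text{Case I:}& p\le\tau^{24},& j=\lceil\tau^{26}\rceil,&\Lambda=e^{p\tau},&
u^0=(1,0,\ldots,0,s^j);\\[2pt]
\text{Case II:}& p>\tau^{24},& j=\lfloor\tau^{2}\rfloor,&\Lambda=e^{\tau},&
u^0=(1,s,\ldots,s^j,0,\ldots,0).
\end{array}
$$
So $p\le j$ in Case I and $p>j^{12}$ in Case II. Set
$$
r=j+3,\qquad \eta=\Lambda^{-C_1},\qquad \eps=\eta^2,\qquad\delta=\eta^8 .
$$
In both cases $\log(1/\delta)=o(j)$. The letter $C$ denotes absolute constants
independent of $c_0$ and $C_1$, and $x\lesssim y$ means $x\le\Lambda^Cy$. We
take $c_0>0$ so small that every power $j^C$ occurring below is at most
$m^{1/10}$. Then we take the constant $C_1$ large, and finally $m$ large.

We measure closed loop polynomials with a weight $\omega$ on the sphere. In Case
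I let $\omega=1$. In Case II let $x$ be a standard Gaussian vector of
$\{x\in H: u^0x=0\}$. The Hermitian covariance matrix of the first $p-1$ entries
of $x[s]$ has rank $p-2$. Define $\omega(s)^2$ to be $p^j(p-j)!$ times the
product of its nonzero eigenvalues. Reversing all polynomials and the order of
the first $j+1$ entries shows that $\omega(1/s)=\omega(s)$. Since $u^0$
annihilates the columns $e_a-u^0_ae_1$, these eigenvalues lie between $m^{-C}$
and $m^C$. Hence in both cases
\begin{equation}\label{omega}
\omega(s')\le2\omega(s)\quad\text{if $s,s'$ have spherical distance at most }
m^{-C}.
\end{equation}
For a real or complex polynomial $\phi$ of nominal degree $n$, put
$$
\|\phi\|_*=\max_s|\phi[s]|/\omega(s).
$$

\subsection*{A family of dependency conditions}
Fix $\lambda$ with $|\lambda|\le1$ and $|\im\lambda|\ge e^{-\tau}$. All estimates
will be uniform in $\lambda$. For a row $u\in\cP_j^{p}$ put
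$$
F_1=\{x\in H: ux=0\},\qquad F=\{x\in F_1: x_p(\lambda)=0\},
$$
and let $E_1\subset E$ be their orthogonal complements in $H$. We let these
spaces depend on a parameter $\xi$ with a probability distribution $\mu$.

In Case I, $\xi=u$ is uniform in the ball of radius $j^{-10}$ about $u^0$ in the
affine space $\{u_1(0)=1\}$. We call $\xi,\xi'$ {\em separated} if
$|u-u'|\ge m^{-1/5}$.

In Case II, $\xi$ is a Haar distributed orthonormal basis of $\R^p$, and we take
$u=u^0$ in the coordinates given by $\xi$. We use these coordinates whenever a
single $\xi$ is considered; they change \eqref{eq} only by a sign. Let
$V\subset\R^p$ be spanned by the basis vectors numbered $1,\ldots,j+1,p$, so
that $E\subset V\otimes\cP_m$. Let $O$ be the matrix of inner products of these
$j+2$ vectors with those belonging to $\xi'$. We call $\xi,\xi'$ {\em separated}
if $\sigma_1(O)\le p^{-1/4}$.

Primes will always refer to $\xi'$. Put
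$$
q=(s-\lambda)(s-\bar\lambda),\quad \Omega={\rm diag}(1,\ldots,1,q),\quad
\tu=u\Omega,\quad z_{ab}=\tu_ae_b-\tu_be_a .
$$
Every polynomial multiple of $\Omega z_{ab}$ of degree at most $m$ lies in $F$.
The nominal degree of $\tu_a$ is $d_a=j$ for $a<p$, and $d_p=j+2$. Let $\cY$ be
the space of rows $y$ with $y_a\in\cP_{d_a}$ and $y_1(0)=0$.

\begin{lem}\label{elem}
{\rm(a)} The map $x\mapsto ux$ from $H$ to $\cP_{m+j}$ is onto, with nonzero
singular values between $1/C$ and $j^C$. Also $|u_1(\lambda)|\ge1/2$, and
$|\tu[s]|\ge j^{-C}$ for all $s$.

{\rm(b)} The map $x\mapsto x_p(\lambda)$ from $F_1$ to $\C$ has a right inverse
of norm $\lesssim1$. In particular $\dim E=m+r$.

{\rm(c)} For $y\in\cY$ we have $|y|\le(jp)^C\max_{a,b}|yz_{ab}|$.
\end{lem}

\begin{proof}
First let $u=u^0$. Two of its entries are $1$ and $s^j$. This gives (a), except
for the last claim in Case I with $|s|>1$. There $\tu[s]$ has the entries
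$s^{-j}$ and $(1-\lambda/s)(1-\bar\lambda/s)$, one of which has modulus at least
$j^{-2}$.

For (c), choose $a$ with $\tu_a$ monic of degree $d_a$. Then $y_1$ is the part
of positive degree in the expansion of $-yz_{1a}/\tu_a$ at infinity. The
coefficient of $s^{-l}$ in $s^2/q$ is at most $l+1$ in modulus, so
$|y_1|\le Cj^3|yz_{1a}|$. The other entries are $y_b=yz_{1b}+y_1\tu_b$. In Case I
these bounds survive a change of size $j^{-10}$ in $u$.

For (b), use the columns $\psi\,(u_1e_p-u_pe_1)$ with $\psi\in\cP_1$.
\end{proof}

Let $N^\perp\subset H$ be the orthogonal complement of the columns of $N$. Put
$W=E\cap N^\perp$ and $W_1=E_1\cap N^\perp$, and let $W_2$ be the orthogonal
complement of $W_1$ in $W$. Almost surely $\dim W=r$, and $P_EN$ maps $\R^m$
isomorphically onto the orthogonal complement of $W$ in $E$. With
\begin{equation}\label{K0}
D_0=D-P_WD,\qquad K_0=-(P_EN)^+P_ED,
\end{equation}
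where $+$ denotes the pseudoinverse, the columns of $D_0+NK_0$ lie in $F$. So
$K_0$ is almost dependent when $P_WD$ is small.

To weigh the parameters for which this happens, put
$$
Q=(1-\delta^2)P_{W_1}+(1-\eps^2)P_{W_2}.
$$
Let $\Pb_\xi$ be the law under which $N$ is standard Gaussian and, given $N$, the
columns of $D$ are independent centered Gaussians of covariance $I-Q$. Let
$h_\xi(D,N)$ be its density with respect to the original law $\Pb$, and put
$$
S=\int h_\xi\,d\mu(\xi).
$$
Then $\Ex S=1$. Our first aim is to show that $S$ is rarely small.

\subsection*{The second moment}
For two parameters let $R$ be the matrix of inner products between orthonormal
bases of $W$ and $W'$. If $T$ is a positive definite form on $\R^d$ and $W$ is a
uniformly distributed $r$-plane, then
\begin{equation}\label{acg}
\Ex\det(T|_W)^{-d/2}=(\det T)^{-r/2}.
\end{equation}
This is the normalization of the matrix angular central Gaussian
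density~\cite{ch03}.

\begin{lem}\label{KR}
Suppose $\dim E\cap E'\le m$. Let $\kappa_1,\ldots,\kappa_r$ be the eigenvalues
of the form $|P_{F'}x|^2$ on $W$. For real $k\ge r$ put $\gamma=1+m/(2k)$ and
$f(x)=\min(1,\gamma x)$. Then
$$
\Ex\bigl[\det(I-R^TR)^{-k/2}\bigm| W\bigr]\le
m^{2r^2}\prod_{i}f(\kappa_i)^{-k/2}.
$$
\end{lem}

\begin{proof}
Almost surely $W\cap W'=0$, and $(W,W')$ is the unique zero of the Gaussian
section $(N^T|_W,N^T|_{W'})$ over pairs of $r$-planes in $E$ and $E'$. By the
Kac--Rice formula~\cite[Ch.~6]{aw09}, its density with respect to Riemannian
volume is $(2\pi)^{-mr}\det(I-R^TR)^{-m/2}$ times
$$
\Ex\Bigl[\,\bigl|\det N^T|_{E\ominus W}\bigr|^r\,
\bigl|\det N^T|_{E'\ominus W'}\bigr|^r\Bigm| N\perp W+W'\Bigr].
$$
Under the conditioning, each of these $m\times m$ matrices has independent
identically distributed centered Gaussian rows of covariance at most $I$. By
Cauchy--Schwarz, as in~\cite{su23}, the expectation is at most $M_{2r}$, where
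$$
M_t=\prod_{i=1}^m2^{t/2}\,\Gamma((i+t)/2)/\Gamma(i/2)
$$
is the $t$-th absolute moment of a standard Gaussian determinant. The same
formula for $W$ alone shows that the uniform density is $(2\pi)^{-mr/2}M_r$.
Since $(\log\Gamma)''(x)\le x^{-1}+x^{-2}$, we have $M_{2r}/M_r^2\le m^{r^2}$.
So, given $W$, the density of $W'$ with respect to the uniform law is at most
$m^{r^2}\det(I-R^TR)^{-m/2}$.

Let $T$ be the form $|x|^2-|P_Wx|^2$ on $E'$. Its eigenvalues are the $\kappa_i$
and $m$ ones, and $\det(I-R^TR)=\det(T|_{W'})$. Put $\alpha=(m+r)/(m+k)$ and
define $T_1$ by $T=\alpha T_1+(1-\alpha)f(T)$. From
$1-(1-\alpha)\gamma\ge m/(2m+2k)$ we get $T_1\ge T/4$. Also $T_1$ is the identity
where $T$ is. Hence
$$
\det T_1\ge(4\gamma)^{-r}\prod f(\kappa_i)\ge m^{-2r}\prod f(\kappa_i).
$$
Concavity of $\log\det$ and the bound $\det(f(T)|_{W'})\ge\prod f(\kappa_i)$ give
$$
\det(T|_{W'})^{-(m+k)/2}\le\det(T_1|_{W'})^{-(m+r)/2}\prod f(\kappa_i)^{-(k-r)/2}.
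$$
Now average over uniform $W'$ with \eqref{acg}.
\end{proof}

A Gaussian integral gives
\begin{equation}\label{two}
\begin{split}
\Ex[h_\xi h_{\xi'}\mid N]&=\det(I-QQ')^{-p/2}\\
&\le G:=\det\bigl(I-(1-\delta^2)R^TR\bigr)^{-p/2}.
\end{split}
\end{equation}
Call $\xi,\xi'$ {\em far} if they are separated and $p|R|^2\le j^{-3}$, and {\em
near} otherwise. This depends on $N$ but not on $D$.

\begin{prop}\label{near}
$\displaystyle \Ex\iint_{\rm near}G\,d\mu\,d\mu\le e^{-j}.$
\end{prop}

\begin{proof}
If $p|R|^2>j^{-3}$ and $k\ge p$, then
\begin{equation}\label{tail}
G\le\det(I-R^TR)^{-k/2}\exp\Bigl(-\frac{k-p}{2pj^3}\Bigr).
\end{equation}

{\em Case I.} Put $\rho=|u-u'|>0$ and $\rho_0=m^{-1/5}$. By
Lemma~\ref{elem}(c), some polynomial $\pi=\tu z'_{ab}=(\tu-\tu')z'_{ab}$ has
$|\pi|\ge j^{-C}\rho$. Its degree is at most $2j+2$. The squared singular values
of multiplication by $\pi$ on $\cP_{m-j-2}$ have mean $|\pi|^2$ and are at most
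$(2j+3)|\pi|^2$. So at least $d=\lceil m/(5j)\rceil$ of them are at least
$|\pi|^2/2$. For $\psi\in\cP_{m-j-2}$, the column $x=\psi\Omega z'_{ab}$ lies in
$F'$, and $ux=\psi\pi$. Therefore $P_EP_{F'}$ has $d$ singular values at least
$j^{-C}\rho$. In particular $\dim E\cap E'\le m$.

It follows that $\kappa_i\ge j^{-C}\rho^2\beta$, where $\beta$ is the minimum of
$|Px|^2$ over unit vectors of $W$, for a fixed orthogonal projection $P$ of rank
$d$ in $E$. Represent $W$ as the column span of a standard Gaussian
$(m+r)\times r$ matrix $A$. Then $1/\beta\le|A|^2\tr(A^TPA)^{-1}$, and the trace
is a sum of $r$ variables each distributed as $1/\chi^2_{d-r+1}$. Take
$k=\sqrt m$. Since $kr=o(d)$, the $L^{kr}$ norm of $1/\beta$ is at most
$Cr^2m/d\le j^C$. As $\gamma\ge\sqrt m/2$, Lemma~\ref{KR} gives
\begin{equation}\label{momI}
\Ex\det(I-R^TR)^{-k/2}\le m^{2r^2}\bigl(1+(\rho_0/\rho)^{kr}\bigr).
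\end{equation}
By \eqref{tail}, the separated near pairs contribute at most $e^{-j}/2$.

Let $\rho<\rho_0$, and let $l=pr-2p-1\ge pj$ be the dimension of the parameter
space. Jensen's inequality and \eqref{momI} give $\Ex G\le2(\rho_0/\rho)^{pr}$,
and always $G\le\delta^{-pr}$. A weighted geometric mean of these bounds gives
$\Ex G\le2(\rho_0/\rho)^{l-1}\delta^{-2p-2}$. So these pairs contribute at most
$2l(j^{10}\rho_0)^l\delta^{-2p-2}\le e^{-j}/2$.

{\em Case II.} Put $B=I-OO^T$, a form on $V$ which is almost surely positive
definite. As $E'\subset V'\otimes\cP_m$,
\begin{equation}\label{B}
|P_{F'}x|^2\ge\langle x,(B\otimes I)x\rangle\qquad(x\in E).
\end{equation}
For a separated pair, $\kappa_i\ge1-p^{-1/2}$. With $k=m\sqrt p/4$ all
$f(\kappa_i)$ equal $1$. By \eqref{tail}, the separated near pairs contribute at
most $m^{2r^2}\exp(-\sqrt p/(10j^3))\le e^{-j}/2$.

For the other pairs take $k=(1-5/j)p$, so that $\gamma\ge3/2$. The function
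$$
g(x)=\min(1,3x/2)^{1-5/j}\bigl(\delta^2+(1-\delta^2)x\bigr)^{5/j}
$$
is concave, increasing and at most $1$ on $[0,1]$. Since $W'\subset E'$,
$$
G\le\det(I-R^TR)^{-k/2}\prod\bigl(\delta^2+(1-\delta^2)\kappa_i\bigr)^{-(p-k)/2}.
$$
Hence $\Ex G\le m^{2r^2}\Ex\prod g(\kappa_i)^{-p/2}$ by Lemma~\ref{KR}. Let $T$
be the restriction of the form $g(B)\otimes I$ to $E$. For the orthonormal
eigenvectors $x_i\in W$ belonging to the $\kappa_i$, inequality \eqref{B} and
concavity give $g(\kappa_i)\ge\langle x_i,Tx_i\rangle$. By Hadamard's
inequality, $\prod g(\kappa_i)\ge\det(T|_W)$. As $p\le m+r$, Jensen's inequality
and \eqref{acg} give
$$
\Ex G\le m^{2r^2}(\det T)^{-pr/(2m+2r)}.
$$

Concavity of the logarithm gives
$\log\det T\ge\tr\bigl(P_E(\log g(B)\otimes I)\bigr)$. An orthonormal basis of $E$
consists of two vectors supported in row $p$ and the normalized vectors
$\sum_as^{i-a+1}e_a$, $0\le i\le m+j$. Here the sum is over $a\le j+1$ with
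exponent in $[0,m]$, and it has $j+1$ terms for all but $2j$ values of $i$. So
the partial trace of $P_E$ over $\cP_m$ is diagonal, with entries at most
$(m+1)/(j+1)+2j\le m/j$. Since $\log g(B)\le0$, we obtain
$$
\Ex G\le m^{2r^2}\det g(B)^{-pr/(2j)}.
$$

The matrix $O$ is an $(r-1)\times(r-1)$ block of a Haar orthogonal matrix. Its
density is proportional to $(\det B)^{(p-2r+1)/2}$~\cite[Ch.~7]{ea89}. This
function is at least $1/2$ when all entries of $O$ are at most $1/(r\sqrt p)$ in
modulus. So the normalizing constant times the volume of the support is at most
$m^{r^2}$. Each eigenvalue $x$ of $B$ contributes to the integrand a factor at
most
$$
g(x)^{-pr/(2j)}\,x^{(p-2r)/2}\le\max(x,2/3)^{p/4}.
$$
For $x\ge2/3$ this inequality follows from $g(x)\ge x^{5/j}$. For $x\le2/3$ it
follows from $g(x)\ge(3x/2)^{1-5/j}\delta^{10/j}$, because
$(1-5/j)pr/j\le p-2r$ and $\delta^{1/j}\to1$. A pair which is not separated has
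an eigenvalue $x\le1-p^{-1/2}$. So these pairs contribute at most
$m^{3r^2}\exp(-\sqrt p/4)\le e^{-j}/2$.
\end{proof}

Chebyshev's inequality would be too weak for a union bound over $\lambda$, so we
also use hypercontractivity.

\begin{prop}\label{lower}
$\Pb(S<1/2)\le3e^{-\tau}$.
\end{prop}

\begin{proof}
Except with probability $e^{-j/2}$ we have $\iint_{\rm near}G\le e^{-j/2}$. Fix
such an $N$. Expand the even function $S$ of $D$ as $1+\sum_{d\ge1}S_d$, where
$S_d$ is its Hermite component of degree $2d$. The Ornstein--Uhlenbeck operator
with correlation $\rho$ acts on $h_\xi$ by replacing $Q$ with $\rho^2Q$. So
\eqref{two} gives $\|S_d\|_2^2=\iint a_d\,d\mu\,d\mu$, where
$$
\sum_d a_dz^d=\det(I-zQQ')^{-p/2}.
$$
The eigenvalues of $QQ'$ are nonnegative, so
$0\le a_d\le(p\tr QQ')^d\le(p|R|^2)^d$. Thus $\|S_d\|_2^2\le j^{-3d}+\nu_d$, with
$\nu_d\ge0$ and $\sum\nu_d\le e^{-j/2}$.

Let $k=\lceil\tau\rceil$. Hypercontractivity~\cite[Ch.~5]{ja97} states that
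$\|S_d\|_k\le(k-1)^d\|S_d\|_2$. Hence $S_1+\cdots+S_k$ has $L^k$ norm $o(1)$, and
its modulus exceeds $1/4$ with probability at most $e^{-k}$. The remaining sum
has second moment at most $j^{-3k}+e^{-j/2}$, and Chebyshev's inequality
applies to it.
\end{proof}

\subsection*{Linearization}
Fix $\xi$. With $D_0,K_0$ as in \eqref{K0}, put
$$
U=(I+K_0^TK_0)^{-1/2},\qquad X=(D_0+NK_0)U,\qquad \tX=\Omega^{-1}X .
$$
The matrix $\tX$ is polynomial, its row $a$ has nominal degree $m+j-d_a$, and
$\tu\tX=0$. Since $\tu$ has no zero on the sphere, $\adj\tX=v\tu$ for a
polynomial column $v$ of nominal degree $n-m-j-2$, and
\begin{equation}\label{adj}
|v[s]|\,|\tu[s]|=\sigma_1(\tX[s])\cdots\sigma_{p-1}(\tX[s]).
\end{equation}
We call $\xi$ {\em regular} for $(D,N)$ if the following hold, with the absolute
constants supplied by the next proof.
\begin{enumerate}
\item[(R0)] $|P_{W_1}D|\le\Lambda\delta$ and $|P_WD|\le\Lambda\eps$.
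\item[(R1)] $|N|,|K_0|,|\tX|\lesssim1$ and $\sigma_m(P_{E_1}N)\gtrsim1$.
\item[(R2)] $\sigma_{p-1}(\tX[s])\gtrsim1$ for all $s$.
\item[(R3)] $\omega(s)\lesssim|v[s]|\lesssim\omega(s)$ for all $s$.
\item[(R4)] Every row $\alpha\in\cP_{m+j}^p$ equals $uNZ+y\tX$ for some
$Z\in\R^{m\times p}$ and $y\in\cY$ with $\re y_p(\lambda)=0$ and
$|Z|+|y|\lesssim|\alpha|$.
\end{enumerate}
By \eqref{adj}, conditions (R1) and (R2) imply that $|v[s]|$ varies by a bounded
factor on discs of radius $\Lambda^{-C}$. By Cauchy's estimate, the derivative
of $v[s]$ in either coordinate is then $\lesssim|v[s]|$.

\begin{lem}\label{regular}
$\Pb_\xi(\xi\text{ is not regular})\le Ce^{-\tau}$.
\end{lem}

\begin{proof}
We use the following fact. A real matrix of size at most $m^C$, with at least as
many rows as columns, whose entries are jointly Gaussian with covariance
$\gtrsim I$, has least singular value $\gtrsim1$ except with probability
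$e^{-\tau}$. To see this, split off a small independent multiple of a standard
Gaussian matrix, and bound the distance of each column from the span of the
others.

Under $\Pb_\xi$, the matrices $P_FD$ and $P_FN$ are standard Gaussian and
independent of $P_ED$ and $P_EN$, which determine $K_0$. We have
$X=[P_FD\ \,P_FN]\binom{I}{K_0}U$, and $\binom{I}{K_0}U$ has orthonormal columns.
So the columns of $X$ are independent standard Gaussians in $F$, independent of
$P_EN$. Long division gives $|\tX|\le m^C|X|$. Conditions (R0) and (R1) now follow
from Gaussian tail bounds and the fact above.

(R2). Fix $s$ with $|s|\le1$. The columns of $\tX[s]$ are independent Gaussians
in the hyperplane $\ker\tu[s]$. A unit linear form $\ell$ on this hyperplane has
modulus at least $m^{-C}$ on some $z_{ab}(s)$. Both $\Omega z_{ab}$ and
$s\Omega z_{ab}$ lie in $F$. So $\ell$ has modulus at most $t$ on a given column
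with probability at most $m^Ct\min(1,t/|\im s|)$.

If $\sigma_{p-1}(\tX[s])\le t$, then two columns lie within $m^Ct$ of the span of
the other $p-2$. Conditioning on those others, we see that this has probability
at most $m^Ct^2\min(1,t/|\im s|)^2$. So the set of such $s$ has expected area at
most $m^Ct^3$. If (R1) holds and $\sigma_{p-1}\le t/2$ somewhere in the disc,
then this area is $\gtrsim t^2$. That event therefore has probability
$\lesssim t$, and we take $t=\Lambda^{-C}$. The second disc is treated in the same
way, using the multiples of $\Omega z_{ab}$ by the two highest admissible powers
of $s$.

(R3). The proofs of (R1) and (R2) work with $e^\tau$ in place of $\Lambda$. In
Case I, (R3) then follows from \eqref{adj}, as $\Lambda=e^{p\tau}$.

In Case II fix $s$, and let $\nu$ be the product of the $p-2$ largest singular
values of the first $p-1$ rows of $X[s]$. By interlacing and \eqref{adj},
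conditions (R1) and (R2) give $\nu\lesssim|v[s]|\lesssim\nu$. A deterministic
unitary transformation of the first $j+1$ rows makes one of them zero. Then
$\nu^2$ is the Gram determinant of the remaining $p-2$ rows.

The first $j$ of these form $p$ independent identically distributed columns,
with Hermitian covariance $\Sigma$, say. After normalizing by $p\Sigma$, all
entries of their Gram matrix are within $j^{-3}$ of those of $I$, except with
probability $Cj^2\exp(-p/(Cj^6))\le e^{-j}$, by Bernstein's inequality. Their
Gram determinant is then within a factor $2$ of $p^j\det\Sigma$.

The later rows have independent entries of equal variance. Take the squared
distance of such a row from the span of its predecessors, divided by this
variance. Given the predecessors, it is a quadratic form $Y$ in real standard
Gaussians, with eigenvalues $b_i\in[0,1]$ and trace $l$, where $l$ runs through
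$p-j,\ldots,3$. Thus $\Ex Y=l$ and
$$
\Ex Y^{-1}=\int_0^\infty\prod(1+2tb_i)^{-1/2}dt\le
\int_0^\infty(1+2t)^{-l/2}dt=\frac1{l-2}.
$$
The product of the variables $Y/l$ therefore has mean $1$, and its reciprocal
has mean at most $p^2$. By the definition of $\omega$, we have
$1/T\le\nu^2/\omega(s)^2\le T$ except with probability $4p^2/T+e^{-j}$. Apply this
on a net of mesh $\Lambda^{-C}$, with $T$ a sufficiently high power of $\Lambda$.
The slow variation of $|v|$ and of $\omega$ gives (R3).

(R4). Represent the uniformly distributed subspace $W_1\subset E_1$ as the span
of $j+1$ independent standard Gaussian vectors, independent of $X$. As linear
forms on $H$ these are $x\mapsto w_i(ux)$. By Lemma~\ref{elem}(a), the $w_i$ are
independent Gaussian forms on $\cP_{m+j}$, with covariance between $m^{-C}I$ and
$m^CI$. Their common kernel is the span of the entries of $uN$.

Let $\cY_0=\{y\in\cY:\re y_p(\lambda)=0\}$, of dimension $p(j+1)$, and let
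$\tX^1,\ldots,\tX^p$ be the columns of $\tX$. By (R1), it suffices to show that
$$
\cY_0\longrightarrow\R^{(j+1)\times p},\qquad
y\longmapsto\bigl(w_i(y\tX^l)\bigr)_{i,l}
$$
has least singular value $\gtrsim1$. Given the $w_i$, its matrix is Gaussian, with
independent blocks for different $l$. Its covariance is $\gtrsim I$ provided
that, for all $y^1,\ldots,y^{j+1}\in\cY_0$, the form
$x\mapsto\sum_iw_i(y^i\Omega^{-1}x)$ on $F$ has norm $\gtrsim\max|y^i|$.

Evaluate this form at $x=s^{(2j+3)t}\Omega z_{ab}$ for the integers
$0\le t<m/(3j)$. The values are $\sum_iw_i(s^{(2j+3)t}\pi_i)$, where
$\pi_i=y^iz_{ab}\in\cP_{2j+2}$. The matrix taking $(\pi_i)$ to these values does
not depend on $a,b$. It has more rows than columns, and its entries are distinct
coordinates of the $w_i$. So its least singular value is $\gtrsim1$ except with
probability $e^{-\tau}$. Lemma~\ref{elem}(c) now gives the covariance bound, and
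the fact stated at the outset gives (R4).
\end{proof}

Suppose that $\xi$ is regular. Put $\Psi(\Delta)=\det(X+\Delta)$, for $\Delta$ in
the complexification of $H^p$. Bound this determinant by the norm of the last
row times the product of the singular values of the other rows. For
$|\Delta|\le\Lambda^{-C}$, (R1)--(R3) give
$$
|\Psi(\Delta)[s]|\lesssim\prod_{i<p}\bigl(\sigma_i(\tX[s])+|\Delta[s]|\bigr)
\lesssim\omega(s).
$$
By Cauchy's estimates, the first three derivatives of $\Psi$ are $\lesssim1$ on
the ball of half this radius, with values measured in $\|\cdot\|_*$. Let
$L_\Delta Z=d\Psi_\Delta(NZ)$ for $Z\in\R^{m\times p}$. Since $\adj X=q\,vu$,
$$
L_0Z=q\,uNZv .
$$

\begin{lem}\label{inverse}
If $\xi$ is regular, every $\psi\in\cP_n$ with $\psi(\lambda)=0$ equals $L_0Z$ for
some real $Z$ with $|Z|\lesssim\|\psi\|_*$.
\end{lem}

\begin{proof}
We use the $\bar\partial$ method for B\'ezout equations~\cite{ho67}. Let
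$\|\psi\|_*=1$ and $\psi=q\psi_1$. The maximum principle on the discs of radius
$e^{-\tau}/2$ about $\lambda$ and $\bar\lambda$, together with \eqref{omega} and
(R3), gives $|\psi_1[s]|\lesssim|v[s]|$ everywhere.

Write $\langle s\rangle=\max(1,|s|)$. The smooth row $\alpha^0=\psi_1v^*/|v|^2$ on
$\C$ satisfies
$$
\alpha^0v=\psi_1,\qquad|\alpha^0|\lesssim\langle s\rangle^{m+j},\qquad
|\bar\partial\alpha^0|\lesssim\langle s\rangle^{m+j-2}.
$$
As $(\bar\partial\alpha^0)v=0$, condition (R2) gives
$\bar\partial\alpha^0=\beta\tX$ for a measurable row $\beta$ with
$|\beta_a|\lesssim\langle s\rangle^{d_a-2}$. Put
$$
\gamma_a(s)=\frac1\pi\int_{|z|\le1}\frac{\beta_a(z)}{s-z}\,d^2z+
\frac{s^{d_a}}\pi\int_{|z|>1}\frac{z^{-d_a}\beta_a(z)}{s-z}\,d^2z .
$$
Then $\bar\partial\gamma_a=\beta_a$ and $|\gamma_a|\lesssim\langle s\rangle^{d_a}$.
So $\alpha=\alpha^0-\gamma\tX$ is entire. By its growth it is a polynomial row of
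degree at most $m+j$ and norm $\lesssim1$. We have $\alpha v=\psi_1$, and this
remains true after taking real parts of the coefficients. Now apply (R4) to
$\alpha$ and use $\tX v=0$.
\end{proof}

For an angle $\theta$, let $\Phi_{\lambda,\theta}$ be the set of $\phi\in\cP_n$
with
$$
\|\phi\|_*=1,\qquad|\phi(\lambda)|\ge\omega(\lambda)/4,\qquad
|\arg\phi(\lambda)-\theta|\le\eta^{3/2}.
$$
We say that $\xi$ {\em succeeds at $\theta$} for $(D,N)$ if, for every
$\phi\in\Phi_{\lambda,\theta}$, equation \eqref{eq} has a real solution with
$|K-K_0|\le\eta$. Like regularity, this is a semialgebraic condition, hence
measurable. The next result says that failure is locally confined to a thin
slab.

\begin{prop}\label{local}
Let $\xi$ be regular for $(D^*,N)$, and fix $\theta$. There is a linear form
$\ell$ of norm one on $W_2^p$ such that $\xi$ succeeds at $\theta$ for $(D,N)$
whenever
$$
|D-D^*|\le\Lambda^2\eps,\qquad|P_{W_1}D|\le\Lambda\delta,\qquad
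|\ell(P_{W_2}D)|\ge\eta\eps .
$$
\end{prop}

\begin{proof}
Form $D_0,K_0,U,X,v$ and $\Psi$ from $(D^*,N)$. We have
$H=F_1\oplus W_1\oplus N\R^m$. The projection onto $W_1$ is $P_{W_1}$, and the
projection $\Pi$ onto $F_1$ has norm $\lesssim1$ by (R1). Accordingly write
$$
(D-D_0)U=\Delta+\Delta_1+NZ_1,\qquad\Delta=\Pi(D-D_0)U,\quad\Delta_1=P_{W_1}DU .
$$
Then $|\Delta|,|Z_1|\lesssim\eps$ and $|\Delta_1|\lesssim\delta$. For
$K=K_0+(Z-Z_1)U^{-1}$,
\begin{equation}\label{change}
\det(D+NK)\det U=\Psi(\Delta+\Delta_1+NZ).
\end{equation}

The image of $L_0$ vanishes at $\lambda$. We first find the direction which
$L_\Delta$ adds to it. Applying (R4) to the last row of $\tX$ gives $Z_0$ and $y$
of norm $\lesssim1$ with $uNZ_0=y\tX$ and $\re y_p(\lambda)=1$. Then $L_0Z_0=0$, so
$\|L_\Delta Z_0\|_*\lesssim\eps$. Multiplying a determinant by $u_1$ amounts to
replacing its first row by $u$ times the matrix. Since $u(X+\Delta)=0$, this
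gives
$$
u_1L_\Delta Z_0=\det\bigl(y\tX;\,(X+\Delta)_2;\,\ldots;\,(X+\Delta)_p\bigr),
$$
where the subscripts $2,\ldots,p$ denote rows. At $s=\lambda$ we have $X_p=0$, and
the first row of $X$ is a combination of $X_2,\ldots,X_{p-1}$. So at $\lambda$ the
term linear in $\Delta$ is
$$
y_p\det(\tX_p;X_2;\ldots;X_{p-1};\Delta_p)=-u_1y_p\,\Delta_pv .
$$
By Taylor's formula,
\begin{equation}\label{phase}
\bigl|(L_\Delta Z_0)(\lambda)+y_p(\lambda)\Delta_p(\lambda)v(\lambda)\bigr|
\lesssim\eps^2\omega(\lambda).
\end{equation}

The map $\zeta(x)=(\Pi x)_p(\lambda)$ vanishes on $F+W_1+N\R^m=W_2^\perp$, so
$\Delta_p(\lambda)=\zeta(P_{W_2}D)U$. By Lemma~\ref{elem}(b), (R1) and (R3), the
real linear form
$$
Y\longmapsto\im\bigl(e^{-i\theta}y_p(\lambda)\,\zeta(Y)\,Uv(\lambda)\bigr)/
\omega(\lambda)
$$
on $W_2^p$ has norm $\gtrsim1$. Let $\ell$ be its normalization. It does not
depend on $D$.

Let $\phi\in\Phi_{\lambda,\theta}$ and put $\phi_1=\eps^{-1}L_\Delta Z_0$. The
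numbers $\phi(\lambda)/\omega(\lambda)$ and $\phi_1(\lambda)/\omega(\lambda)$ are
$\lesssim1$. Regarded as vectors of $\R^2$, they have determinant $\gtrsim\eta$ in
modulus. This follows from \eqref{phase} and the hypothesis on $\ell$, because
the errors are $\lesssim\eta^{3/2}$ and $C_1$ is large.

Consider $\mathcal A(Z,t)=L_\Delta Z-t\phi$, a map between spaces of dimension
$n+1$. Given $\psi\in\cP_n$ with $\|\psi\|_*=1$, there are real $t,t'$ of size
$\lesssim1/\eta$ such that $\psi+t\phi-t'\phi_1$ vanishes at $\lambda$. By
Lemma~\ref{inverse}, this polynomial is $L_0Z'$ with $|Z'|\lesssim1/\eta$. Then
$$
\mathcal A(Z'+t'\eps^{-1}Z_0,\,t)-\psi=(L_\Delta-L_0)Z'
$$
has norm $\lesssim\eps/\eta=\eta$, and so at most $1/2$. Hence $\mathcal A$ is
invertible, and its inverse has norm $\lesssim\eta^{-3}$.

Since $\Psi(\Delta)=0$, the right side of \eqref{change} is
$L_\Delta Z+\mathcal R(Z)$, where $\|\mathcal R(Z)\|_*\lesssim\delta+|Z|^2$. As
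$\delta=\eta^8$, the first component of $-\mathcal A^{-1}\mathcal R(Z)$ maps the
ball $|Z|\le\eta^4$ into itself. By Brouwer's theorem it has a fixed point, which
solves \eqref{eq} with $|K-K_0|\lesssim\eps$. Finally, by \eqref{K0} and (R1), the
matrices $K_0$ belonging to $D$ and to $D^*$ differ by $\lesssim\eps$. So $K$ is
within $\eta$ of the former.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\lambda$ and $\theta$. Let $S_\theta$ be the integral of $h_\xi\,d\mu$ over the
regular $\xi$ which do not succeed at $\theta$. We claim that
\begin{equation}\label{bad}
\Ex S_\theta^2\le8\eta^2+e^{-j}\le9\eta^2 .
\end{equation}
Near pairs contribute at most $e^{-j}$, by \eqref{two} and
Proposition~\ref{near}. Now fix $N$, a far pair $\xi,\xi'$, and the component of
$D$ orthogonal to $(W+W')^p$. Let $\mathcal B$ be the set of $D$ with this
component for which both parameters are regular and neither succeeds.

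By (R0) and $|R|\le1/2$, the diameter of $\mathcal B$ is at most $\Lambda^2\eps$. If
$\mathcal B$ is not empty, apply Proposition~\ref{local} at one of its points, for
both parameters. It gives unit forms $\ell,\ell'$ such that
$$
|\ell(P_{W_2}D)|<\eta\eps\quad\text{and}\quad|\ell'(P_{W_2'}D)|<\eta\eps
\qquad\text{on }\mathcal B .
$$
The pair $(P_WD,P_{W'}D)$ has density at most
$(2\pi)^{-pr}\det(I-R^TR)^{-p/2}\le2(2\pi)^{-pr}$. On $\mathcal B$, the function
$(2\pi)^{-pr/2}h_\xi$ is at most twice the density of $P_WD$ under $\Pb_\xi$, and
similarly for $\xi'$. Under $\Pb_\xi$ the variable $\ell(P_{W_2}D)$ is Gaussian of
variance $\eps^2$, so its slab has probability at most $\eta$. Hence the
conditional expectation of $h_\xi h_{\xi'}1_{\mathcal B}$ is at most $8\eta^2$.
This proves \eqref{bad}.

Choose at most $7\eta^{-3/2}$ angles $\theta$ forming an $\eta^{3/2}$-net of the
circle. Except with probability $Ce^{-\tau}$, all of the following hold:
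\begin{enumerate}
\item $S\ge1/2$, by Proposition~\ref{lower};
\item the parameters which are not regular contribute at most $1/4$ to $S$, by
Lemma~\ref{regular} and Markov's inequality;
\item $S_\theta\le1/8$ for every chosen $\theta$, by \eqref{bad};
\item $\iint_{\rm near}h_\xi h_{\xi'}\,d\mu\,d\mu\le e^{-j/2}$, by
Proposition~\ref{near}.
\end{enumerate}
For each chosen $\theta$, the regular parameters which succeed then have mass at
least $1/8$ under $h_\xi\,d\mu$. Draw $\lceil e^\tau\rceil$ of them independently
from this measure, normalized. The probability that some two are near is at most
$64\lceil e^\tau\rceil^2e^{-j/2}<1$. So there are $\lceil e^\tau\rceil$ pairwise
separated regular parameters which succeed at $\theta$.

They give distinct solutions. Otherwise $|K_0-K_0'|\le2\eta$ for two of them.
Write $u'$ in the coordinates of $\xi$. From $u'(D_0'+NK_0')=0$, (R0) and (R1), we
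get $|u'\Omega\tX|\lesssim\eta$. By (R2), at each point of the unit circle the row
$u'\Omega$ is within $\Lambda^C\eta$ of the line spanned by $\tu$. In Case I,
Lemma~\ref{elem}(c) then gives $|u-u'|\lesssim\eta$. In Case II, the vector
$u'(1)\in V'$, of length $\sqrt{j+1}$, is within $\Lambda^C\eta$ of the line
through $u(1)\in V$. Either conclusion contradicts separation.

Thus for fixed $\lambda$, except with probability $Ce^{-\tau}$, equation
\eqref{eq} has at least $e^\tau$ real solutions $K$ for every $\phi\in\cP_n$ with
$\|\phi\|_*=1$ and $|\phi(\lambda)|\ge\omega(\lambda)/4$.

It remains to vary $\lambda$. Suppose that $\|\phi\|_*=1$ is attained at a point
$s_0$ with $|s_0|\le1$. By \eqref{omega}, $|\phi(s)|\le4\omega(s_0)$ on a disc of
radius $m^{-C}$ about $s_0$. Cauchy's estimate gives
$|\phi(\lambda)|\ge\omega(s_0)/2\ge\omega(\lambda)/4$ on a concentric disc whose
radius is smaller by a constant factor. Hence a fixed set of $m^C$ admissible
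points $\lambda$ serves for all such $\phi$.

If the maximum is attained in the other disc, reverse the coefficients of $D$,
$N$ and $\phi$. This preserves the law of $(D,N)$, the norm $\|\cdot\|_*$ and the
solutions of \eqref{eq}. So, except with probability $m^Ce^{-\tau}$, equation
\eqref{eq} has at least $e^\tau$ real solutions for every nonzero $\phi\in\cP_n$.
Since $n\le m^2$, the theorem holds with $c=c_0/3$.
\end{proof}

\begin{rem}
Theorem~\ref{main} applies in particular to stable polynomials. So for
$2\le p\le m$ and large $n=mp$, the Gaussian systems which cannot be stabilized
by real static output feedback also have probability at most $\exp(-n^c)$. The
theorem is asymptotic, and we have not tried to optimize $c$ or $n_0$. It gives
no numerical bound for small cases such as $(m,p)=(4,2)$. It does not decide the
conjecture of Rosenthal and Sottile, which concerns the existence of exceptional
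open sets rather than their size.
\end{rem}

The proof uses the independence of the columns of $[D\ N]$. We expect the
conclusion to hold as well when the state space matrices are drawn directly.

\begin{conj}
Let $n=mp$, and let $A,B,C$ have independent real standard Gaussian entries. The
probability that $\chi_{(A,B,C)}$ is surjective over $\R$ tends to one as
$n\to\infty$.
\end{conj}

\begin{thebibliography}{99}

\bibitem{aw09} J.-M. Aza\"{\i}s and M. Wschebor, {\em Level Sets and Extrema of
Random Processes and Fields}, Wiley, 2009.

\bibitem{be76} I. Berstein, On the Lusternik--Schnirelmann category of
Grassmannians, {\em Math. Proc. Cambridge Philos. Soc.} 79 (1976), 129--134.

\bibitem{br81} R. W. Brockett and C. I. Byrnes, Multivariable Nyquist criteria,
root loci, and pole placement: a geometric viewpoint, {\em IEEE Trans. Automat.
Control} 26 (1981), 271--284.

\bibitem{bl20} P. B\"urgisser and A. Lerario, Probabilistic Schubert calculus,
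{\em J. Reine Angew. Math.} 760 (2020), 1--58.

\bibitem{ch03} Y. Chikuse, {\em Statistics on Special Manifolds}, Springer, 2003.

\bibitem{ea89} M. L. Eaton, {\em Group Invariance Applications in Statistics},
Institute of Mathematical Statistics, 1989.

\bibitem{eg02a} A. Eremenko and A. Gabrielov, Pole placement by static output
feedback for generic linear systems, {\em SIAM J. Control Optim.} 41 (2002),
303--312.

\bibitem{eg02b} A. Eremenko and A. Gabrielov, Degrees of real Wronski maps, {\em
Discrete Comput. Geom.} 28 (2002), 331--347.

\bibitem{ha26} Z. Hao, Failure of static output feedback stabilization in
dimension twelve with three inputs and four outputs, arXiv:2612.25952.

\bibitem{ho67} L. H\"ormander, Generators for some rings of analytic functions,
{\em Bull. Amer. Math. Soc.} 73 (1967), 943--949.

\bibitem{ja97} S. Janson, {\em Gaussian Hilbert Spaces}, Cambridge University
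Press, 1997.

\bibitem{mtv09} E. Mukhin, V. Tarasov and A. Varchenko, The B. and M. Shapiro
conjecture in real algebraic geometry and the Bethe ansatz, {\em Ann. of Math.}
170 (2009), 863--881.

\bibitem{ot12} C. Okonek and A. Teleman, A wall crossing formula for degrees of
real central projections, arXiv:1206.4271.

\bibitem{rsw95} J. Rosenthal, J. M. Schumacher and J. C. Willems, Generic
eigenvalue assignment by memoryless real output feedback, {\em Systems Control
Lett.} 26 (1995), 253--260.

\bibitem{rs98} J. Rosenthal and F. Sottile, Some remarks on real and complex
output feedback, {\em Systems Control Lett.} 33 (1998), 73--80.

\bibitem{su23} E. Subag, Concentration for the zero set of large random
polynomial systems, arXiv:2303.11924.

\bibitem{wa92} X. Wang, Pole placement by static output feedback, {\em J. Math.
Systems Estim. Control} 2 (1992), 205--218.

\bibitem{wa96} X. Wang, Grassmannian, central projection, and output feedback
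pole assignment of linear systems, {\em IEEE Trans. Automat. Control} 41 (1996),
786--794.

\bibitem{wi78} J. C. Willems and W. H. Hesselink, Generic properties of the pole
placement problem, {\em Proc. 7th IFAC World Congress} (1978), 1725--1729.

\end{thebibliography}

\end{document}
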